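# Lower Bounds on Functional Units Before Scheduling: Nearly Log-Squared Hardness and a Log-Cubed Guarantee

Claude

*Autonomous unpublished manuscript*

*Abstract—* **Chaudhuri and Walker used at most two linear programs (LPs) to obtain the best lower bound on the number of functional units (FUs) that a precedence or integrality relaxation can give. This paper asks how tight a bound any efficient algorithm can give, for data flow graphs with $n$ unit-time operations. For every fixed $\varepsilon>0$, we prove that no polynomial-time bound is always within a factor $\log^{2-\varepsilon}n$ of the optimum, unless NP has quasi-polynomial-time algorithms. This holds even with one FU type. We then give one LP, of size polynomial in $n$ and the number of control steps, whose rounded value is never below the Chaudhuri–Walker bound and is always within a factor $O(\log^3 n)$ of the optimum. By contrast, their bound can be too small by a factor $\sqrt{n/8}$. Under the stated assumption, the best attainable exponent of $\log n$ therefore lies between 2 and 3.**

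## I. Introduction

A designer who fixes the length of a schedule would like to know how much hardware that choice requires. Finding the exact answer is NP-hard [7], so high-level synthesis systems work with lower bounds. These bounds are used to estimate area, to discard parts of the design space, and to certify heuristic schedules. Each use depends on the bound being close to the true requirement.

### A. Measuring the Quality of an FU Lower Bound

In the FU Minimization (FU-Min) problem, we are given a Data Flow Graph (DFG) with $n$ operations and a limit of $c$ control steps. We seek the least number $m_k^*$ of type-$k$ FUs with which the DFG can be scheduled. A deterministic method has *ratio* $\rho(n)$ if it always returns a number $\underline m$ with

$$\underline m\le m_k^*\le\rho(n)\,\underline m .$$

The ratio compares a bound with the optimum itself, so it applies equally to methods of every kind (see Table I).

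| | Chaudhuri–Walker [1] | This paper | Any polynomial-time method |
|---|---|---|---|
| Ratio | $\Omega(\sqrt n)$ (Proposition 1) | $O(\log^3n)$ (Theorem 3) | Not $O(\log^{2-\varepsilon}n)$, unless NP has quasi-polynomial-time algorithms (Theorem 2) |
| Work | At most 2 LPs | 1 larger LP | |

TABLE I. WORST-CASE QUALITY OF FU LOWER BOUNDS FOR UNIT-TIME OPERATIONS

#### A.1 Bounds from Precedence Relaxation and LP-Relaxation

Fernández and Bussell [2] and Sharma and Jain [3] count the work that must fall within each interval of control steps. Gebotys and Elmasry [4] drop the integrality constraints of an integer program. For their Voyager system, Chaudhuri and Walker [1] consider all Lagrangian relaxations of the precedence constraints. Their main result computes the ceiling of the best such bound with at most two LPs, and shows that it is at least as tight as the earlier bounds.

Narasimhan and Ramanujam [5] later gave further theoretical comparisons between relaxations, and Shen and Jong [6] gave a stepwise refinement method. As far as we know, these works do not bound the worst-case ratio to the optimum.

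#### A.2 Results from Scheduling Theory

With one FU type, FU-Min is machine minimization for precedence-constrained unit jobs. Feasibility can now be decided in polynomial time for three machines [10] and for any fixed number of machines [11], but the exponent grows with that number.

When the machines are given and the schedule length is minimized, list scheduling has ratio 2 [8]. That ratio is optimal under a variant of the Unique Games Conjecture [9]. List scheduling does not preserve the time constraint, however.

For a different machine minimization problem, in which each job has a list of allowed intervals, Chuzhoy and Naor [12] proved conditional $\Omega(\log\log n)$ hardness. We know of no published polylogarithmic hardness result for FU-Min.

#### A.3 Our Approach – Bounding the Best Possible Ratio from Both Sides

Our main result is a limit on all efficient methods. We nest $H$ levels of a graph coloring test. For a colorable graph, the operations fit together without overlap. For a graph that is far from colorable, every level raises the load of a suitable time interval from $z$ to $z+\Omega(\sqrt z)$, so the final load is $\Omega(H^2)$.

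Recursive composition was used by Halperin and Krauthgamer [13] to prove $\log^{2-\varepsilon}$ hardness for Group Steiner Tree. It was used in [14], [15] to prove nearly logarithmic hardness for min-max problems, and nested time intervals appear in [12]. What we add is the square-root gain at each level, together with a way to impose many load tests on the same variables using only precedence constraints.

To come close to this limit, we apply one round of lift-and-project, in the manner of Balas, Ceria, and Cornuéjols [18], to the LP-relaxation. We analyze the result by perturbing its mean schedule. The analysis borrows Feige's tree-counting argument for graph bandwidth [19], the exponential shifts of Miller, Peng, and Xu [20], and the use of local volume growth in metric embeddings [21], [22]. Davies *et al.* [23] earlier derived a metric from a lifted LP for another scheduling problem.

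Section II defines the problem. Sections III and IV prove the limit, and Section V presents the new bound. Section VI compares it with the Voyager bound. The longer proofs appear in the Appendix.

## II. Formal Description of the FU Lower-Bounding Problem

Let $I=\{1,\dots,n\}$, with $n\ge2$, index the operations. Each operation takes one control step. The nonempty sets $I_k$, $k\in K$, partition $I$ by FU type. Logarithms written $\log$ have base 2.

A *schedule* is a vector $t\in\{1,\dots,c\}^I$ such that $t_j-t_i\ge l_{ij}$ for every arc $i\to j$, where the *lag* $l_{ij}$ is an integer. We assume that a schedule exists. Let $asap_i$ and $alap_i$ be the least and greatest values of $t_i$ over all schedules, and let $S_i=\{asap_i,\dots,alap_i\}$.

Steps that are congruent modulo the *loop length* $\Pi\in\{1,\dots,c\}$ compete for the same FUs. The *FU-usage* of a schedule, and its optimal value, are

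$$m_k(t)=\max_r|\{i\in I_k: t_i\equiv r \pmod \Pi\}|,\qquad m_k^*=\min_t m_k(t).$$

In the *basic model*, which is the problem formulated in [1], the graph is acyclic, all lags are 1, and $\Pi=c$. Our hardness results use only the basic model. Our lower bound also applies with arbitrary lags and loop lengths.

The LP-relaxation has variables $m_k$ and $x_{i,s}\ge0$, where $x_{i,s}=0$ for $s\notin S_i$. Its constraints are

$$\sum_s x_{i,s}=1\qquad\forall\, i,\tag{A}$$

$$\sum_{i\in I_k}\ \sum_{s\equiv r \ (\mathrm{mod}\ \Pi)}x_{i,s}\le m_k\qquad\forall\,k,\ r,\tag{R}$$

$$\sum_{s\ge a}x_{i,s}\le\sum_{s\ge a+l_{ij}}x_{j,s}\qquad\forall\, i\to j,\ \ 1\le a\le c.\tag{P}$$

Write $m_k^{LP}$ for the minimum of $m_k$. In the basic model this is the LP-relaxation of [1], with the precedence constraints rewritten by means of (A). We will use the following standard interpretation.

*Lemma 1:* If $x\ge0$ satisfies (A) and (P), then there is a random schedule $T$ with $\Pr[T_i=s]=x_{i,s}$ for all $i,s$.

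*Proof:* Draw $U$ uniformly from $(0,1]$, and let $T_i$ be the largest $a$ with $\sum_{s\ge a}x_{i,s}\ge U$. The marginals are as stated, and (P) gives $T_j\ge T_i+l_{ij}$. □

## III. Forming the Placement Problem

We first prove hardness for an intermediate problem. A *placement problem* has integer variables $p_v$, constraints $p_v-p_u\ge l$ with integer $l$, and a list of sets of variables called *groups*. A *placement* is an assignment that satisfies the constraints. Its *congestion* is the largest number of variables that belong to one group and have the same value.

The reduction starts from the following theorem of Petrank [16]; see also [17].

> There is a constant $\delta\in(0,1)$ for which it is NP-hard to distinguish 3-colorable graphs from graphs in which every 3-coloring leaves at least a $\delta$ fraction of the edges monochromatic.

We call graphs of the second kind *$\delta$-far*. Fix a graph $G$ with $N\ge2$ edges and no isolated vertices, and an integer $H\ge1$. The *symbols* are the vertices of $G$ together with one new symbol $w_e$ for each edge $e$. The *triple* of $e=\{u,u'\}$ is $\{u,u',w_e\}$. Put $B=162$.

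### Step 1: Building a Tree of Intervals

The variables are the nodes of a rooted tree of height $H$. A node $v$ of height $h$ represents the interval $J_v=[p_v,p_v+B^h)$. If $h\ge1$, it has two kinds of children, all of height $h-1$.

- It has $B$ *plain* children $(v,i)$, $0\le i<B$, subject to
$$p_{(v,i)}=p_v+iB^{h-1}.$$
- For each symbol $u$, it has $B/3$ children $(v,u,i)$, $0\le i<B/3$, subject to
$$p_{(v,u,i)}=p_{(v,u,0)}+iB^{h-1},\qquad 0\le p_{(v,u,0)}-p_v\le 2B^h/3.$$

Each equality stands for two inequalities. The intervals of the plain children tile $J_v$. Those of the children for $u$ tile a subinterval of length $B^h/3$, called the *block* of $u$. The *offset* of this block is $p_{(v,u,0)}-p_v$.

There are at most $3N$ symbols, so the tree has at most $(B(N+1))^{H+1}$ nodes.

### Step 2: Choosing the Groups

To form a group, each selected node will select either its plain children or the children of one triple. Allowing all combinations of these choices would create too many groups. The next lemma supplies a short list of combinations that is sufficient.

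*Lemma 2:* Given an integer $M\ge1$ and a set of at most $2^\ell$ nodes, $\ell\ge1$, one can construct a list $\mathcal F$ of $(2M\ell)^{O(1)}$ efficiently computable functions from the nodes to $\{-1,1\}$ with the following properties. The list consists of pairs $\beta,-\beta$. For all reals $a_v$, of which at most $M$ are nonzero, some $\beta\in\mathcal F$ satisfies

$$\sum_v\beta(v)a_v\ge\Big(\sum_v a_v^2\Big)^{1/2}.$$

*Proof:* Given in Appendix I.

Apply Lemma 2 to the nodes of the tree with $M=5H^2$. A *rule* is a pair $(e,\beta)$, where $e$ is an edge of $G$ and $\beta\in\mathcal F$. Under this rule, a selected node $v$ selects

- its $B$ plain children, if $\beta(v)=1$;
- the $B$ children belonging to the triple of $e$, if $\beta(v)=-1$.

Choose one rule for each height $H,H-1,\dots,1$, and begin by selecting the root. The $B^H$ leaves that are eventually selected form a group. We include one group for every sequence of rules. The entire placement problem can be written down in time $(NH)^{O(H)}$.

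### Step 3: Establishing the Congestion Gap

*Lemma 3:* There is an absolute constant $\gamma>0$ such that the following statements hold.

(a) If $G$ is 3-colorable, some placement with values in $[1,B^H]$ has congestion 1.

(b) If $G$ is $\delta$-far, every placement has congestion at least $\gamma H^2$.

*Proof:* Given in Appendix II.

Informally, the offsets at each node define a coloring of $G$. A monochromatic edge makes two blocks overlap, so its triple leaves a hole that the plain children would fill. Where about $z$ nodes overlap, their choices between the two kinds of children therefore change the load by about $\sqrt z$. Lemma 2 provides a rule for which this change is an increase.

## IV. A Limit on All Efficient FU Lower Bounds

A placement problem has cyclic constraints and many groups, whereas a DFG is acyclic and has one time axis. We bridge this difference by repeating the variables in many consecutive phases. Precedence constraints allow their values only to increase. The values must therefore stay fixed for a long run of phases, during which every group can be tested.

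*Lemma 4:* Consider a placement problem with $a$ variables, $g$ groups, and $|l|\le\Lambda$ in every constraint, where $\Lambda\ge1$ is an integer. Let $X\ge0$ and $W\ge1$ be integers. In time polynomial in the problem size, $\Lambda$, $X$, and $W$, one can construct a basic-model instance with

$$c=ga(\Lambda+X)(\Lambda+2)+\Lambda .$$

Its operations are divided into *probes* and *skeleton operations*, and the number of skeleton operations does not depend on $W$. Moreover:

(a) A placement with values in $[1,\Lambda]$ and congestion $y$ gives a schedule with at most $Wy$ probes in each step.

(b) A schedule in $c+X$ steps with at most $y$ probes in each step gives a placement of congestion at most $y/W$.

*Proof:* Given in Appendix III.

**Theorem 1:** Fix $\theta\in(0,1)$. From $G$ and $H$, one can deterministically construct, in time $(NH)^{O(H)}$, an integer $W$ and a basic-model instance with a single FU type $k$, such that:

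(a) if $G$ is 3-colorable, then $m_k^*\le2W$;

(b) if $G$ is $\delta$-far, then $m_k^*\ge\gamma H^2W$, even if the time constraint is relaxed from $c$ to $c+\lfloor c^{1-\theta}\rfloor$.

With two FU types, the conclusions can instead be made $m_k^*=1$ and $m_k^*\ge\gamma H^2$ for one of the types.

*Proof:* Apply Lemma 4 to the problem of Section III, with

$$\Lambda=B^H,\qquad X=\lceil(3ga(\Lambda+2))^{1/\theta}\rceil .$$

Then $c\le3ga(\Lambda+2)X\le X^{1+\theta}$, so $c^{1-\theta}\le X$. A schedule exists for every $G$, because placing the root at 1 and setting all offsets to zero gives a placement with values in $[1,\Lambda]$.

For one type, let $W$ be the number of skeleton operations. For two types, let $W=1$ and assign type $k$ to the probes only. In both cases the conclusions follow from Lemmas 3 and 4. □

**Theorem 2:** The following statements hold even in the basic model with one FU type.

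(a) For fixed $\varepsilon\in(0,2)$, no polynomial-time or quasi-polynomial-time method has ratio $O(\log^{2-\varepsilon}n)$, unless every problem in NP can be solved in deterministic quasi-polynomial time.

(b) No polynomial-time method has ratio $o\big((\log n/\log\log n)^2\big)$, unless $\mathrm{NP}\subseteq\bigcap_{\varepsilon>0}\mathrm{DTIME}(2^{N^\varepsilon})$.

(c) No polynomial-time method has constant ratio, unless $\mathrm P=\mathrm{NP}$.

*Proof:* Run the method on the instance of Theorem 1, with $\theta=1/2$. If $G$ is 3-colorable, it returns at most $2W$. If $G$ is $\delta$-far and $\rho(n)<\gamma H^2/2$, it returns more than $2W$. Whenever that inequality holds, the method thus solves Petrank's problem. We have $n\ge N$ and $\log n=O(H\log(NH))$, and it remains to choose $H$.

For (a), take $H=\lceil(\log N)^{2/\varepsilon}\rceil$. The construction takes quasi-polynomial time, and $\log n=O(H^{1+\varepsilon/2})$. Hence $\rho(n)=O(H^{2-\varepsilon^2/2})=o(H^2)$.

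For (b), take $H=\lceil N^\varepsilon\rceil$, where $\varepsilon>0$ is an arbitrary constant. Then $\log n=O(H\log H)$, so $\rho(n)=o(H^2)$. The total time is $2^{O(N^\varepsilon\log N)}$.

For (c), take $H$ to be a sufficiently large constant. □

## V. Computing a Lower Bound Using the Disjunctive Problem (D$_k$)

We now strengthen the LP-relaxation. For each operation $j$, we require the solution to be a convex combination of LP solutions in which $j$ occupies a single step.

For every $j\in I$ and $a\in S_j$, introduce a copy $(x^{j,a},m^{j,a})$ of the variables, with $x^{j,a}\ge0$. Problem (D$_k$) minimizes $m_k$ subject to (A) and

$$
\begin{aligned}
&(x^{j,a},m^{j,a})\text{ satisfies (R) and (P)}&&\forall\,j,a,\\
&\sum_s x^{j,a}_{i,s}=x_{j,a},\qquad x^{j,a}_{j,a}=x_{j,a}&&\forall\,i,j,a,\\
&\sum_a x^{j,a}=x,\qquad\sum_a m^{j,a}=m&&\forall\,j.
\end{aligned}\tag{1}
$$

This LP has $O(n^2c^2)$ variables and polynomially many constraints. Let $m_k^D$ be its optimal value. Our bound is $\lceil m_k^D\rceil$.

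Every schedule $t$ gives a feasible solution: let $(x,m)$ be its incidence vector and FU-usage, set the copy $(j,t_j)$ equal to $(x,m)$ for each $j$, and set the other copies to zero. Also, summing the copies for a fixed $j$ shows that every feasible $(x,m)$ satisfies (R) and (P). Therefore

$$\lceil m_k^{LP}\rceil\le\lceil m_k^D\rceil\le m_k^*.\tag{2}$$

To bound the ratio, fix a feasible solution and put $\mu_i=\sum_s s\,x_{i,s}$. Add a point $0$ with $\mu_0=0$. For each $i\in I$, add an arc $0\to i$ of lag $asap_i$ and an arc $i\to0$ of lag $-alap_i$.

Give every arc $i\to j$ the length $\mu_j-\mu_i-l_{ij}$, which is nonnegative by Lemma 1. Let $d$ be the shortest-path distance on $V=I\cup\{0\}$, with arc directions ignored. Distinct points may be at distance zero. A function $\varphi:V\to\mathbb R$ is *1-Lipschitz* if $|\varphi(i)-\varphi(j)|\le d(i,j)$ for all $i,j$.

Write $\|y\|$ for the distance from $y$ to the nearest multiple of $\Pi$, and define

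$$\sigma=\min\{n,\ \Pi,\ \max_i|S_i|\},\qquad q(i,j)=\min\{\sigma,\max\{1,d(i,j)\}\}.$$

Call $i$ and $j$ *rivals* if $\|\mu_i-\mu_j\|\le d(i,j)+1$.

*Lemma 5:* (a) If $\varphi$ is 1-Lipschitz, then

$$t_i=\lfloor\mu_i+\varphi(i)-\varphi(0)\rfloor\tag{3}$$

is a schedule. If $t_i\equiv t_j \pmod \Pi$, then $\|\mu_i-\mu_j+\varphi(i)-\varphi(j)\|<1$, and $i,j$ are rivals.

(b) For all $j\in I$ and $k\in K$, we have $m_k\ge1$ and

$$\sum_{i\in I_k:\ i,j\text{ rivals}}\frac1{q(i,j)}\le80\,m_k\log(2\sigma).$$

*Proof:* Given in Appendix IV.

Thus every 1-Lipschitz perturbation preserves the time constraint exactly, and no operation has many nearby rivals. The next lemma gives a perturbation under which distant rivals seldom collide.

*Lemma 6:* There is an absolute constant $C_0\ge1$ and a random 1-Lipschitz function $\varphi$ with the following property. For all distinct $v_1,\dots,v_\kappa\in V$ and all reals $y_2,\dots,y_\kappa$,

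$$\Pr\big[\,\|y_h+\varphi(v_h)-\varphi(v_1)\|<1\text{ for }h=2,\dots,\kappa\,\big]\le\prod_{h=2}^{\kappa}\frac{C_0\log n}{q_h},$$

where $q_h=\min_{h'<h}q(v_h,v_{h'})$.

*Proof:* Given in Appendix V.

**Theorem 3:** There is an absolute constant $C$ such that, for unit-time operations with arbitrary integer lags and loop length, every solution of (A) and (1) admits a schedule $t$ with

$$m_k(t)\le C\,m_k\log^2n\,\log(2\sigma)\qquad\text{for all }k\in K\text{ simultaneously.}$$

In particular, the bound $\lceil m_k^D\rceil$ has ratio $O(\log^2n\log(2\sigma))$, which is $O(\log^3n)$.

*Proof:* Use (3) with the function of Lemma 6, and put $\kappa=\lceil\log(2n)\rceil$. Let $Y_k$ count the $\kappa$-element subsets of $I_k$ whose members all occupy congruent steps.

By Lemma 5(a), such a subset consists of pairwise rivals. Given a set of $\kappa$ pairwise rivals, order it by index and join each member after the first to a nearest earlier member. This produces a rooted tree. By Lemmas 5(a) and 6, the probability that the set is counted is at most the product of $C_0\log n/q(i,j)$ over the edges of that tree.

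There are at most $4^{\kappa-1}$ rooted ordered tree shapes with $\kappa$ nodes. For each shape, sum this product over all labelings by $I_k$ in which adjacent labels are rivals. Removing leaves one at a time and applying Lemma 5(b) gives

$$\mathbb E\,Y_k\le|I_k|\,w_k^{\kappa-1},\qquad w_k=320\,C_0\,m_k\log n\,\log(2\sigma)\ge1.$$

If $m_k(t)\ge2\kappa w_k$, then $Y_k\ge\binom{m_k(t)}{\kappa}\ge(2w_k)^\kappa$. By Markov's inequality, this has probability at most $|I_k|2^{-\kappa}$. These probabilities sum to at most $1/2$ over all types. Hence some schedule has $m_k(t)<2\kappa w_k$ for every $k$. Applying this to an optimal solution of (D$_k$), and using (2), gives the ratio. □

Because one schedule serves all types, the objective may be replaced by any nonnegative weighted sum of the $m_k$. The LP then bounds the minimum total FU area with the same ratio.

## VI. Comparison with the Voyager Bound

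Consider the basic model. Let $\mathcal R_k$ consist of the pairs $(x,m_k)$ in which $x$ is nonnegative and integral, and (A) and the type-$k$ constraints in (R) hold. The best Lagrangian precedence relaxation has the value

$$m_k^V=\min\{m_k:(x,m_k)\in conv(\mathcal R_k),\ x\text{ satisfies (P)}\}.$$

This is problem (AP$_k$) of [1], and the Voyager bound is $\lceil m_k^V\rceil$.

*Proposition 1:* In the basic model, $\lceil m_k^V\rceil=\lceil m_k^{LP}\rceil\le\lceil m_k^D\rceil$. For infinitely many $n$, there is a single-type instance with $\lceil m_k^V\rceil\le2$ and $m_k^*\ge\sqrt{n/2}$.

*Proof:* Every point of $conv(\mathcal R_k)$ satisfies the linear constraints that define $\mathcal R_k$, so $m_k^{LP}\le m_k^V$.

Conversely, put $M=\lceil m_k^{LP}\rceil$. With $m_k$ fixed at the integer $M$, the assignment and type-$k$ resource constraints describe a bipartite flow polytope, whose vertices are integral. An optimal LP solution $x$ lies in this polytope. Thus $(x,M)\in conv(\mathcal R_k)$ and $m_k^V\le M$. Together with (2), this proves the first claim.

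For the second claim, fix $r\ge2$ and form $r^2$ layers. Every $r$th layer has $r$ operations, and each other layer has one. Every operation precedes all operations in the next layer. Then $n=2r^2-r$. Set $c=r^2+r-1$.

Put layer $h$ in step $h+U$, where $U$ is uniform on $\{0,\dots,r-1\}$. The marginals of this random schedule satisfy (A) and (P), and each step has expected load at most $(2r-1)/r$. Hence $m_k^{LP}<2$.

With fewer than $r$ FUs, each of the $r$ wide layers needs at least two steps. The schedule would then need at least $r^2+r>c$ steps. Hence $m_k^*\ge r\ge\sqrt{n/2}$. □

The first claim explains why the Voyager and LP bounds agreed in all the experiments of [1]. On the instances just constructed, Theorem 3 shows that the new bound exceeds both by a factor $\Omega(\sqrt n/\log^3n)$. Related constructions give an integrality gap of 2 for the schedule length [25].

## VII. Summary and Future Work

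For unit-time operations, one LP gives an FU lower bound with ratio $O(\log^3n)$, and this bound is never below the best precedence or integrality relaxation. Unless NP has quasi-polynomial-time algorithms, no polynomial-time method has ratio $O(\log^{2-\varepsilon}n)$.

The exact exponent between 2 and 3 remains open. Our results are asymptotic worst-case statements: the constants are large, and we have not tested (D$_k$) on benchmarks. A smaller formulation with the same guarantee would be useful in practice.

## Appendix

### I. Proof of Lemma 2

We combine hashing modulo primes, as in [24], with the rows of a Hadamard matrix. Number the nodes by distinct integers in $[0,2^\ell)$. Take the first $M^2\ell$ primes, and let $2^b$ be the least power of two exceeding them all. Then $2^b=(2M\ell)^{O(1)}$.

For each of these primes $\pi$ and each $r\in\{0,1\}^b$, include the two functions

$$\beta(v)=\pm(-1)^{\langle r,\ \mathrm{bin}(v\bmod\pi)\rangle},$$

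where $\mathrm{bin}$ denotes the $b$-bit representation.

The nodes with $a_v\ne0$ form fewer than $M^2$ pairs, and the difference of each pair has at most $\ell$ prime divisors. Some listed prime therefore gives these nodes distinct residues. For that prime, orthogonality shows that the average of $(\sum_v\beta(v)a_v)^2$ over $r$ is $\sum_va_v^2$. Choose an $r$ that attains at least this average, and then choose the favorable sign. □

### II. Proof of Lemma 3

*Part (a).* Properly color $G$ with $0,1,2$, and give $w_e$ the color missing from the ends of $e$. Place the root at 1. At every node of height $h\ge1$, give a symbol of color $i$ the offset $iB^h/3$. The blocks of every triple then tile the interval of the node. Consequently the leaves of every group tile the root interval, and their values are distinct.

*Part (b).* Put $\alpha=\delta/(5B)$ and $\gamma=\alpha^2/9<1$. Fix a placement. We may assume that its congestion is at most $H^2$, since otherwise there is nothing to prove.

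*Expected leaf counts.* Let $v$ have height $h$. Suppose that $v$ is selected, and that the rules at heights $h,\dots,1$ are independent and uniform. Define $\nu_v(J)$ to be the expected number of selected leaves in the subtree of $v$ whose values lie in $J$. The measure $\nu_v$ has total mass $B^h$ and is supported in $J_v$.

For $h\ge1$, let $\nu_v^+$ be the sum of the measures of the plain children of $v$. Let $\nu_v^e$ be the corresponding sum for the children of the triple of $e$. For uniform $\beta\in\mathcal F$, the sign $\beta(v)$ is unbiased, so

$$\nu_v=\mathbb E_e\,\frac{\nu_v^++\nu_v^e}{2}.\tag{4}$$

Once the rules above height $h$ are fixed, let $\nu$ be the sum of $\nu_v$ over the selected nodes of height $h$. The *density* of an interval $J$ is $\nu(J)/|J|$, where $|J|$ is its length. All intervals whose densities we consider are half-open and have integer endpoints. Since $\nu$ is an average of the counting measures of groups, every such density is at most the congestion.

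*Claim.* Suppose that $h\ge1$ and that an interval $J$ of length $3B^h$ has density $z\ge1/3$. Then the rule at height $h$ can be fixed so that some interval of length $3B^{h-1}$ has new density at least $z+\alpha\sqrt z$.

To prove the claim, divide $J$ into $B$ *cells* of length $3B^{h-1}$. Each third of $J$ is a union of cells.

*Case 1: the middle third of $J$ has density below $z/2$.* Some cell in the outer thirds then has density at least $5z/4\ge z+\sqrt z/8$. The current density of a cell is the average of its new densities over all rules. Some rule therefore proves the claim.

*Case 2: the middle third has density at least $z/2$.* Call a selected node of height $h$ *inner* if its interval meets the middle third. Let $R$ be the number of inner nodes. Each has mass $B^h$, so $R\ge z/2$. The interval of every inner node is contained in $J$.

For a selected node $v$, an edge $e$, and a cell $J'$, define

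$$a_v(e,J')=\frac{\nu_v^+(J')-\nu_v^e(J')}{2|J'|},\qquad y(e,J')=\sum_{v\text{ selected}}\frac{\nu_v^+(J')+\nu_v^e(J')}{2|J'|}.$$

Under the rule $(e,\beta)$, the new density of $J'$ is

$$y(e,J')+\sum_{v\text{ selected}}\beta(v)\,a_v(e,J').\tag{5}$$

By (4), the average of $y(e,J')$ over all edges and cells is exactly $z$.

Fix an inner node $v$. Divide the offset range $[0,2B^h/3]$ into three equal parts, and color each vertex of $G$ by the part that contains its offset at $v$. At least a $\delta$ fraction of the edges are monochromatic. Consider one such edge $e$.

The offsets of its ends differ by at most $2B^h/9$, so their blocks overlap in length at least $B^h/9$. The three blocks of $e$ therefore form at most two intervals, and leave at least $B^h/9$ of $J_v$ uncovered. The uncovered part consists of at most three intervals. One of these has length at least $B^h/27=6B^{h-1}$, so it contains a whole cell $J'$.

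For this cell, $\nu_v^e(J')=0$. The cell lies in $J_v$, so it contains the intervals of at least two plain children. Hence $\nu_v^+(J')\ge2B^{h-1}$, and $a_v(e,J')\ge1/3$.

Let $R(e,J')$ count the inner nodes with $a_v(e,J')\ge1/3$. We have shown that its average over edges and cells is at least $\delta R/B$. Since $R(e,J')\le R$,

$$\mathbb E_{e,J'}\sqrt{R(e,J')}\ \ge\ \frac{\mathbb E_{e,J'}R(e,J')}{\sqrt R}\ \ge\ \frac{\delta\sqrt R}{B}.\tag{6}$$

If $a_v(e,J')\neq0$, then $J_v$ meets $J$. All selected nodes with this property have their entire mass in one interval of length $5B^h$. That interval has density at most $H^2$, so there are at most $5H^2=M$ such nodes.

Lemma 2 therefore applies. For each pair $(e,J')$, some $\beta$ makes (5) at least $y(e,J')+\sqrt{R(e,J')}/3$. Averaging over the pairs and using (6), we obtain a cell and a rule with new density at least

$$z+\frac{\delta\sqrt{z/2}}{3B}\ge z+\alpha\sqrt z .$$

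This proves the claim.

*Iteration.* Start with an interval of length $3B^H$ that contains the root interval. Its density is $1/3$. For $z\ge1/3$,

$$z+\alpha\sqrt z\ge(\sqrt z+\alpha/3)^2 .$$

Each application of the claim thus raises the square root of the density by at least $\alpha/3$. After $H$ applications, the density is at least $(\alpha H/3)^2=\gamma H^2$. The congestion is at least this large. □

### III. Proof of Lemma 4

Put $Q=\Lambda+2$ and $R=ga(\Lambda+X)$, so that $c=RQ+\Lambda$. Number the groups $0,\dots,g-1$. For each variable $v$, create operations $v^0,\dots,v^R$. For each *phase* $j=0,\dots,R-1$, add the following paths, each with new interior operations:

- for each variable $v$, a path of $Q$ arcs from $v^j$ to $v^{j+1}$;
- for each constraint $p_v-p_u\ge l$, a path of $Q+l\ge2$ arcs from $u^j$ to $v^{j+1}$.

These operations form the skeleton. For each phase $j$ and each variable $v$ in group $j\bmod g$, add $W$ probes. Each has the same predecessor and successor as the first interior operation on the $Q$-arc path of the first kind from $v^j$ to $v^{j+1}$. Every path advances the superscript, so the graph is acyclic.

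*Part (a).* Schedule $v^j$ in step $jQ+p_v$. Schedule every interior operation and every probe one step after its predecessor. The placement constraints ensure that all arcs are respected, and all steps lie in $[1,c]$.

The probes of $v$ in phase $j$ occupy step $jQ+p_v+1$. Since $Q>\Lambda$, probes of different phases never share a step. Each step therefore has at most $Wy$ probes.

*Part (b).* Given the schedule $t$, define $p_v^j=t(v^j)-jQ$. The paths of the first kind give

$$1\le p_v^0\le p_v^1\le\dots\le p_v^R\le\Lambda+X .$$

Thus $p^{j+1}\ne p^j$ for at most $a(\Lambda+X-1)$ phases. Divide the phases into $a(\Lambda+X)$ runs of $g$ consecutive phases. In some run no value changes; let $p$ be the common vector in that run.

The paths of the second kind show that $p$ is a placement. In a phase $j$ of the run, each probe of $v$ lies on a path of $Q$ arcs whose ends are exactly $Q$ steps apart. It must therefore occupy step $jQ+p_v+1$. Every group is tested in some phase of the run, so $W$ times the congestion of $p$ is at most $y$. □

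### IV. Proof of Lemma 5

*Part (a).* For every arc $i\to j$, including the arcs at $0$,

$$\varphi(i)-\varphi(j)\le d(i,j)\le\mu_j-\mu_i-l_{ij}.$$

The real numbers $\mu_i+\varphi(i)-\varphi(0)$ therefore satisfy all lag constraints, and the value at $0$ is zero. Rounding down preserves constraints with integer lags. The arcs at $0$ ensure that $t_i\in S_i$.

Two rounding errors differ by less than 1, which gives the stated inequality when $t_i\equiv t_j$. The Lipschitz condition then shows that $i,j$ are rivals.

*Part (b).* Fix $j$. Choose $a$ with probability $x_{j,a}$, and then apply Lemma 1 to $x^{j,a}/x_{j,a}$. By (1), the resulting random schedule $T$ has $T_j=a$, and its overall marginals are $x$. Applying (R) in each copy gives, for every residue $b$,

$$\mathbb E\,|\{i\in I_k:T_i-T_j\equiv b \pmod \Pi\}|\le\sum_a m_k^{j,a}=m_k.\tag{7}$$

Taking $j\in I_k$ and $b=0$ shows that $m_k\ge1$.

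Put $T_0=0$ and $e_i=T_i-\mu_i$. For an arc $u\to v$ of length $w$, the variable $Z=T_v-T_u-l_{uv}$ is nonnegative and has mean $w$. Hence $\mathbb E|e_v-e_u|=\mathbb E|Z-w|\le2w$. Summing along a shortest path gives

$$\mathbb E|e_i-e_j|\le2d(i,j).$$

Let $r\ge1$, and let $i$ be a rival of $j$ with $d(i,j)\le r$. Then $\|\mu_i-\mu_j\|\le2r$. By Markov's inequality, $|e_i-e_j|\le4r$ with probability at least $1/2$, and in that event $\|T_i-T_j\|\le6r$. At most $13r$ residues have norm at most $6r$. By (7),

$$|\{i\in I_k:\ i,j\text{ rivals},\ d(i,j)\le r\}|\le26\,m_kr.\tag{8}$$

We now split the sum in the lemma by distance.

- Rivals with $d(i,j)\le1$ contribute at most $26m_k$, by (8).
- For $h=1,\dots,\lceil\log\sigma\rceil$, rivals with $2^{h-1}<d(i,j)\le\min\{2^h,\sigma\}$ contribute at most $52m_k$, again by (8).
- Rivals with $d(i,j)>\sigma$ contribute at most $|I_k|/\sigma$. Since $d(i,0)\le(alap_i-asap_i)/2$, such rivals exist only if $\sigma=n$ or $\sigma=\Pi$. In the first case $|I_k|/\sigma\le1\le m_k$. In the second, (A) and (R) give $|I_k|/\sigma\le m_k$.

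The total is at most $80m_k\log(2\sigma)$. □

### V. Proof of Lemma 6

*Construction.* Let $n_v(r)$ count the points of $V$ within distance $r$ of $v$. A *scale* is a power of two $\Delta$ with $1\le\Delta\le\sigma$. The *class* of $v$ at scale $\Delta$ is the least power of two $\lambda$ that satisfies

$$\lambda\ge1+\ln\frac{n_v(20\Delta)}{n_v(2\Delta)}.$$

For each scale $\Delta$ and each class $\lambda$ that occurs at that scale, carry out the following construction independently. Let $A$ be the set of points of this class. Let $Z\subseteq A$ be a maximal set of *centers* with pairwise distances greater than $4\Delta$.

For each $z\in Z$, draw an independent exponential *shift* $\eta_z$ of mean $\Delta/\lambda$. Define the *score* and the *bump* of $z$ by

$$s_z(u)=\min\{\eta_z,4\Delta\}-d(u,z),$$

$$\psi_z(u)=\lambda\max\Big\{0,\ \min\Big\{\frac\Delta\lambda-d(u,A),\ \min_{z'\in Z\setminus\{z\}}\big(s_z(u)-s_{z'}(u)\big)\Big\}\Big\}.$$

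An empty minimum is $+\infty$. Each bump has values in $[0,\Delta]$ and is $2\lambda$-Lipschitz. For a given pair $(\Delta,\lambda)$, at most one bump is positive at any point.

If $\psi_z(u)>0$, then $d(u,A)<\Delta$. Some center is then within distance less than $5\Delta$ of $u$, and so has score greater than $-5\Delta$. Since $z$ has the highest score,

$$\psi_z(u)>0\quad\Longrightarrow\quad d(u,z)<9\Delta.\tag{9}$$

Give every bump $\psi$ an independent weight $\xi_\psi$, uniform on $[0,1]$. Define

$$\varphi=\frac1L\sum_\psi\xi_\psi\,\psi,\qquad L=16\Gamma,\qquad\Gamma=\log(2\sigma)+5\ln(n+1).$$

Note that $1\le L=O(\log n)$.

*The Lipschitz condition.* Put $g_\Delta(u)=1+\ln\big(n_u(32\Delta)/n_u(\Delta)\big)$. These logarithms telescope, so $\sum_\Delta g_\Delta(u)\le\Gamma$.

Suppose that a bump of scale $\Delta$ and class $\lambda$ is positive at $u$. Some point $v$ of that class is within distance $\Delta$ of $u$. Then $n_v(20\Delta)\le n_u(32\Delta)$ and $n_v(2\Delta)\ge n_u(\Delta)$, so $\lambda<2g_\Delta(u)$.

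Because classes are powers of two, the classes of all bumps positive at $u$ sum to at most $4\Gamma$. Only bumps positive at $u$ or at $u'$ contribute to $\varphi(u)-\varphi(u')$. Hence

$$|\varphi(u)-\varphi(u')|\le\frac{2(4\Gamma+4\Gamma)}L\,d(u,u')=d(u,u').$$

*A tall bump is likely.* Fix $v$ and $\Delta$, and let $\lambda$ be the class of $v$. Call the scale *good for $v$* if some bump of this scale and class has value at least $\Delta/8$ at $v$.

Let $Y$ be the set of centers of this scale and class within distance $9\Delta$ of $v$. The highest score at $v$ is at least $-4\Delta$, while centers outside $Y$ score below $-5\Delta$. The largest bump value at $v$ is thus $\min\{\Delta,\lambda\omega\}$, where $\omega$ is the difference between the two highest scores in $Y$. We take $\omega=\infty$ if $|Y|=1$. In particular, goodness depends only on the shifts in $Y$.

The balls of radius $2\Delta$ about the members of $Y$ are disjoint. Choose $z_0\in Y$ whose ball has the fewest points. All these balls lie within distance $20\Delta$ of $z_0$, so

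$$|Y|\le\frac{n_{z_0}(20\Delta)}{n_{z_0}(2\Delta)}\le e^{\lambda-1}.$$

The probability that some shift in $Y$ exceeds $4\Delta$ is therefore at most $e^{\lambda-1}e^{-4\lambda}\le e^{-4}$.

Now consider the untruncated scores $\eta_z-d(v,z)$, $z\in Y$. For every real $b$,

$$\Pr[\eta_z\ge b+\Delta/(8\lambda)]\ge e^{-1/8}\Pr[\eta_z\ge b].$$

Conditioning on the other shifts, we see that $z$ leads by at least $\Delta/(8\lambda)$ with at least $e^{-1/8}$ times the probability that it leads at all. Summing over $z$, some center leads by that margin with probability at least $e^{-1/8}$. Consequently,

$$\Pr[\Delta\text{ is not good for }v]\le1-e^{-1/8}+e^{-4}<\tfrac14.\tag{10}$$

*Choosing one bump for each point.* Fix $v_1,\dots,v_\kappa$. For $h\ge2$, call a scale *usable for $h$* if $20\Delta\le q_h$. In that case $v_h$ is at distance at least $20\Delta$ from every earlier point.

If some usable scale is good for $v_h$, let $\Delta_h$ be the largest one. Let $\psi_h$ be the corresponding bump, and put $X_h=1/\Delta_h$. Otherwise choose no bump and put $X_h=1$.

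The variables $X_2,\dots,X_\kappa$ are independent. Indeed, $X_h$ depends only on shifts at scales $\Delta$ usable for $h$, with centers within $9\Delta$ of $v_h$. If a scale is usable for two indices, their points are at least $20\Delta$ apart, so the two sets of shifts are disjoint.

If no scale is usable for $h$, then $q_h<20$ and $X_h=1\le80/q_h$. Otherwise the largest usable scale $\Delta^*$ exceeds $q_h/40$. By (10) and independence across scales, the $i$ largest usable scales all fail with probability at most $4^{-i}$. If exactly $i$ scales fail before a good one is found or the usable scales run out, then $X_h\le2^i/\Delta^*$. This gives $\mathbb E X_h\le\sum_{i\ge0}4^{-i}2^i/\Delta^*=2/\Delta^*$. In both cases,

$$\mathbb E\,X_h\le80/q_h.\tag{11}$$

*Bounding the probability.* Condition on all the shifts. By (9), a chosen bump $\psi_h$ vanishes at every point at distance at least $18\Delta_h$ from $v_h$. In particular, it vanishes at $v_1,\dots,v_{h-1}$. Since it is positive at $v_h$, the chosen bumps are distinct.

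Condition also on the weights of all unchosen bumps, and reveal the chosen weights in increasing order of $h$. The value $\varphi(v_1)$ is already fixed, and $\varphi(v_h)$ does not depend on the weights revealed after stage $h$.

If a bump was chosen for $h$, then, given the earlier weights, $\varphi(v_h)$ is uniform on an interval of length $\psi_h(v_h)/L$. This length is between $\Delta_h/(8L)$ and $\Pi$. Within such an interval, the condition $\|y_h+\varphi(v_h)-\varphi(v_1)\|<1$ holds on a set of measure at most 2. Its conditional probability is therefore at most $16LX_h$. The same bound holds trivially if no bump was chosen.

Given the shifts, all the conditions thus hold with probability at most $\prod_{h\ge2}16LX_h$. Taking expectations, and using independence and (11), gives the bound $\prod_{h\ge2}1280L/q_h$. Since $L=O(\log n)$, the lemma follows. □
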